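# Lower bounds for resampling in β-null recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative bootstraps are valid for integrals with respect to the invariant measure of an atomic β-null recurrent chain, provided that the block sums have finite variance and the estimator is randomly normalized. We prove lower bounds, valid for every method, that show what is lost without these restrictions.

Fix the law of the return time $\ell$. Let the block sums be nonnegative, with a tail that is known up to asymptotic equivalence and regularly varying of index $-\alpha$, $1<\alpha<2$. Confidence intervals with asymptotically exact coverage and the optimal rate at every such chain exist if and only if $n\mathbb P(\ell>n)=o(\mathbb E\min(\ell,n))$. This condition holds under positive recurrence and fails under β-null recurrence, $0<\beta<1$. When it fails, exact coverage costs an unbounded factor, which may grow arbitrarily slowly. Moreover, no estimator of the law of the regenerative mean is then consistent throughout the class, whatever the standardization.

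With finite variance and an unknown return time law, no estimator of the law of the unnormalized error is consistent for all β-null recurrent chains.

## 1. Introduction

Efron's bootstrap [15] is consistent for the mean of i.i.d. observations with finite variance. Athreya [3] and Knight [20] showed that it fails in the domain of attraction of a stable law of index $\alpha<2$. This failure can be repaired. Smaller resamples restore consistency [2]. For $1<\alpha<2$, subsampling gives intervals with asymptotically exact coverage whose length has the order of the estimation error [24]. Related methods have been developed for stationary time series [7] and, recently, for sequential stopping [10].

A Markov chain with an atom splits into i.i.d. blocks at its visits to the atom. The *Regeneration-based bootstrap* [4, 13] draws as many blocks as were observed. The *Regenerative Block bootstrap* [8] draws blocks until the length of the trajectory is exhausted. Both were designed for positive recurrent chains. For such chains on a countable space, sharp conditions for the bootstrap based on the fitted transition matrix are given in [11].

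Fernández [17] proved that both regenerative methods remain valid for the β-null recurrent chains of [19]. The underlying central limit theorem goes back to [5]. The results of [17] have two restrictions.

The first is that the sum of the function over a block must have finite variance. This can fail for bounded integrable functions. For the simple random walk, the local times of one excursion at $j,k\ge1$ have mixed moment of order $\min(j,k)$. So the function $|k|^{-a}$, simulated in [17] with $a=2$, gives infinite variance for $1<a\le3/2$.

The second restriction is the normalization by the random number of blocks, which is described in [17] as seemingly unavoidable.

The i.i.d. theory suggests that a modified resampling scheme should remove both restrictions. Our objective is to show that no scheme does so at the rate of the estimator. We obtain three results.

1. Fix a β-null recurrent return time law, and prescribe the tail of the nonnegative block sums up to equivalence, with index $1<\alpha<2$. Suppose that an interval has asymptotically exact coverage at every chain of this class. Then for a generic chain, along a subsequence, it covers very distant false values as often as it covers the true one. We determine exactly which return time laws have this property (Theorem 3.1).
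2. In the same setting, even when both marginal laws of a block are known, the probability that the regenerative mean falls below its target cannot be estimated consistently over the class (Theorem 4.1).
3. With finite variance and an unknown return time law, no estimator of the distribution of the unnormalized error is consistent for all β-null recurrent chains (Theorem 4.2).

Thus heavy-tailed block sums alone, or heavy-tailed return times alone, allow exact inference at the rate of the estimator. Their combination does not.

The impossibility theorems of Bahadur and Savage [6] and of Leeb and Pötscher [21] concern guarantees that are uniform over a model. Ours assume only convergence at each fixed chain, which is the usual meaning of bootstrap validity. The tools have classical sources. Analyticity of power functions underlies the theory of similar tests [22], and an early nonexistence theorem in this spirit is due to Dantzig [12]. Small relative perturbations of a tail are standard in lower bounds for extreme values [14, 18]. To our knowledge, the way in which the unfinished block links these two ideas is new.

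Section 2 introduces the notation and the chains used in the lower bounds. Section 3 treats confidence intervals, and Section 4 treats sampling distributions. Section 5 contains concluding remarks. All proofs are in Section 6.

## 2. A short review of atomic Markov chains

### 2.1. Notation and definitions

Let $X_0,X_1,\dots$ be a recurrent Markov chain started in an accessible atom $\mathbf a$, and let $f\ge0$. Cutting the path after each return to $\mathbf a$ gives i.i.d. blocks. Write $\ell_j$ for the length of the $j$-th block and $\xi_j$ for the sum of $f$ over it, which we call its *reward*.

The pairs $(\ell_j,\xi_j)$ have a common law $P$ on $\mathbb N\times[0,\infty)$, where $\mathbb N=\{1,2,\dots\}$. If $\pi$ is the invariant measure with $\pi(\mathbf a)=1$, the parameter of interest is
$$\theta=\theta(P)=\int f\,d\pi=\mathbb E\xi_1 .$$
The number of complete blocks at time $n$ and the *regenerative mean* are
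$$T=T(n)=\max\{k\ge0:\ell_1+\dots+\ell_k\le n\},\qquad \bar\xi_n=\frac1T\sum_{j\le T}\xi_j ,$$
with $\bar\xi_n=0$ if $T=0$.

A statistic, or an *event at time $n$*, may depend on $X_0,\dots,X_n$ and on independent auxiliary randomness. All resampling methods are therefore covered. We write $\|\cdot\|$ for the total variation norm of a measure and $\|\cdot\|_\infty$ for the supremum norm.

### 2.2. Renewal properties

Let $G$ be the law of $\ell_1$ and put $\bar G(n)=\mathbb P(\ell_1>n)$. Define
$$m_n=\frac{n}{\mathbb E(\ell_1\wedge n)},\qquad \kappa_n=m_n\bar G(n)\in[0,1].$$
By dominated convergence, $m_n\to\infty$.

**Lemma 2.1.**

*(i) For all $n,k\in\mathbb N$, we have $\mathbb P(T<k)\le k/m_n$ and $\mathbb E(T+1)\le2m_n$.*

*(ii) If $\kappa_n\to0$, then $T/m_n\to1$ in probability.*

These facts are standard; we include a proof for completeness. A positive recurrent chain has $\kappa_n\to0$. The chain is *β-null recurrent*, with $0<\beta<1$, if $\bar G$ is regularly varying of index $-\beta$. In that case Karamata's theorem [9] gives $\kappa_n\to1-\beta$.

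### 2.3. Replacement chains

Every law $P$ is the block law of a simple chain. Take
$$E=(-\infty,0]\cup\mathbb N,\qquad \mathbf a=(-\infty,0],\qquad f(x)=\max(-x,0),\qquad X_0=0 .$$
From a state $x$ with $\max(x,0)=k$, the chain moves to $k+1$ with probability $P(\ell>k+1\mid\ell>k)$. Otherwise it moves to $-\xi$, where $\xi$ is drawn from $P(\,\cdot\mid\ell=k+1)$. States $k$ with $P(\ell>k)=0$ are never reached, and we send them to $0$.

A block has the form $(1,2,\dots,\ell-1,-\xi)$. It describes a machine that ages, fails and is replaced at cost $\xi$. The path up to time $n$ and the pairs $(\ell_j,\xi_j)_{j\le T}$ determine each other.

We write $\mathbb P_P$ for the law of this chain and state all results for these chains. They share their state space, atom and function $f$. The lower bounds hold a fortiori in any model containing them. The upper bounds use only the pairs $(\ell_j,\xi_j)$, so they apply to every atomic chain with the same block law.

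## 3. Confidence intervals when the variance is infinite

Fix any law $G$ on $\mathbb N$. Fix also a law $F$ on $[0,\infty)$ whose tail $\bar F(x)=F((x,\infty))$ is regularly varying of index $-\alpha$, with $1<\alpha<2$. Both are known to the statistician. Consider the class
$$\mathcal P=\mathcal P(G,F)=\{P:\ \ell\text{ has law }G,\quad P(\xi>x)\sim\bar F(x)\text{ as }x\to\infty\}.$$
It is a complete metric space under
$$d(P,P')=\|P-P'\|+\sup_{x\ge0}\frac{|P(\xi>x)-P'(\xi>x)|}{\bar F(x)} .$$
Since $\bar F$ is integrable, $\theta$ is continuous for this metric. Put
$$b(t)=\inf\{x\ge0:\bar F(x)\le1/t\},\qquad b_n=b(m_n),\qquad r_n=b_n/m_n .$$
In the β-null recurrent case, $r_n$ equals $n^{-\beta(1-1/\alpha)}$ up to a slowly varying factor.

**Proposition 3.1 (Optimal rate).** *For every $P\in\mathcal P$, we have $\bar\xi_n-\theta=O_{\mathbb P}(r_n)$. No estimator has error $o_{\mathbb P}(r_n)$ at every $P\in\mathcal P$.*

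Let $I_n$ be a confidence interval at time $n$, possibly empty or unbounded, and let $\gamma\in(0,1)$. We say that:

- $I_n$ has *exact level* $\gamma$ if $\mathbb P_P(\theta(P)\in I_n)\to\gamma$ for each $P\in\mathcal P$;
- $I_n$ has *rate* $v_n$ if $\sup_{\vartheta\in I_n}|\vartheta-\theta(P)|=O_{\mathbb P}(v_n)$ for each $P\in\mathcal P$, where $\sup\emptyset=0$.

Neither definition requires uniformity in $P$.

**Theorem 3.1 (Exact level and optimal rate).** *Intervals with exact level $\gamma$ and rate $r_n$ on $\mathcal P(G,F)$ exist if and only if $\kappa_n\to0$.*

*More precisely, suppose that $\limsup\kappa_n>0$, as holds in the β-null recurrent case, and that $I_n$ has exact level $\gamma$. Then, for every $P$ in a dense $G_\delta$ subset of $\mathcal P$, there are times $n_j\to\infty$ and numbers $\vartheta_j$ such that*
$$\frac{\theta(P)-\vartheta_j}{r_{n_j}}\to\infty\qquad\text{and}\qquad\mathbb P_P(\vartheta_j\in I_{n_j})\to\gamma .\tag{1}$$

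For example, with probability at least $0.9-o(1)$, an exact 95% interval contains both $\theta$ and $\vartheta_j$. Its length then exceeds every fixed multiple of $r_{n_j}$.

The idea of the proof is to move some large rewards from short blocks to blocks longer than $n$. This leaves $\theta$ unchanged, but in the data it looks exactly like deleting those rewards. Exactness therefore forces the probability of covering $\theta$ to be almost constant under deletion. This probability is an analytic function of the amount deleted, so it remains almost constant when rewards are *added*. Adding rewards, however, moves $\theta$.

The next result shows that the requirements of Theorem 3.1 leave no slack.

**Proposition 3.2 (Sharpness).** *For every $G$, the following hold on $\mathcal P(G,F)$.*

*(i) There are intervals of rate $r_n$ whose coverage has lower limit at least $\gamma$ at each $P$.*

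*(ii) For every sequence $w_n\to\infty$, there are intervals of exact level $\gamma$ and rate $w_nr_n$.*

*(iii) If the reward $\xi_{T+1}$ of the unfinished block is also revealed, there are intervals of exact level $\gamma$ and rate $r_n$.*

**Remark 3.1.** By part (iii), one missing number accounts for the whole obstruction, although the number of observed rewards tends to infinity.

**Remark 3.2.** If $F$ is carried by the integers, the proofs remain valid when all rewards are required to be integers. The lower bounds then hold for chains on $\mathbb Z$.

## 4. Estimating the sampling distribution

### 4.1. Infinite variance

We keep the assumptions of Section 3. Theorem 3.1 rules out a valid bootstrap at the optimal rate, whichever estimator and standardization are used.

**Corollary 4.1.** *Suppose that $\limsup\kappa_n>0$. Let $\hat\theta_n$ and $s_n>0$ be statistics such that, at every $P\in\mathcal P$,*
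$$(\hat\theta_n-\theta)/s_n=O_{\mathbb P}(1),\qquad s_n=O_{\mathbb P}(r_n).$$
*Let $H_{n,P}$ be the distribution function of $(\hat\theta_n-\theta)/s_n$. No random distribution function $\hat H_n$ computed at time $n$ satisfies $\|\hat H_n-H_{n,P}\|_\infty\to0$ in probability at every $P\in\mathcal P$.*

For the regenerative mean, the error is bounded below by a constant that does not depend on the method. This holds already on the subclass $\Pi(G,F)$ of laws whose marginals are exactly $G$ and $F$. Put
$$h_n(P)=\mathbb P_P(\bar\xi_n\le\theta).$$

**Theorem 4.1 (Known marginals).** *Suppose that $\limsup\kappa_n>0$. There is $c=c(G,F)>0$ such that, for every sequence of statistics $\hat h_n$, some $P\in\Pi(G,F)$ satisfies*
$$\limsup_{n\to\infty}\mathbb P_P\big(|\hat h_n-h_n(P)|>c\big)\ge\tfrac13 .$$

**Remark 4.1.** For every positive standardization $s_n$, the number $h_n(P)$ is the value at zero of the distribution function of $(\bar\xi_n-\theta)/s_n$. Theorem 4.1 thus applies to both regenerative bootstraps, to their versions with fewer blocks, and to subsampling with any data-driven tuning.

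### 4.2. Finite variance without random normalization

Now let $F$ be a known law on $[0,\infty)$ with variance $\sigma^2\in(0,\infty)$. Let lengths and rewards be independent, and let $G$ be unknown. Put
$$K_{n,G}(x)=\mathbb P_{G\otimes F}(\bar\xi_n-\theta\le x).$$
If $\kappa_n\to0$, then $\Phi(x\sqrt T/\sigma)$ estimates $K_{n,G}(x)$ consistently, uniformly in $x$, where $\Phi$ is the standard normal distribution function. This follows from Lemma 2.1(ii) and Anscombe's theorem [1].

**Theorem 4.2 (Necessity of the random normalization).** *Fix $\beta\in(0,1)$. Let $\hat K_n$ be a random distribution function computed at time $n$. Suppose that $\|\hat K_n-K_{n,G}\|_\infty\to0$ in probability whenever $n^\beta\bar G(n)$ has a finite positive limit. Then there are a law $G$, with $\bar G$ regularly varying of index $-\beta$, and times $n_j\to\infty$ such that*
$$\mathbb P_{G\otimes F}\big(\|\hat K_{n_j}-K_{n_j,G}\|_\infty>\tfrac12-\tfrac1j\big)\to1 .$$
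*In particular, no estimator of $K_{n,G}$ is consistent for all β-null recurrent chains with this $F$.*

**Remark 4.2.** The constant function $1/2$ has error $1/2$, so along $n_j$ the estimator is asymptotically no better than ignoring the data. The conclusion is unchanged if $\bar\xi_n-\theta$ is multiplied by a positive deterministic sequence chosen in advance. The confidence intervals of [17] are not affected, because their length adapts to $T$.

## 5. Conclusions and perspectives

Over the classes considered here, the two restrictions in [17] cannot be removed by changing the resampling scheme. For stable rewards of index $1<\alpha<2$, exact coverage and the optimal rate are compatible precisely when $\kappa_n\to0$.

The proofs of Theorems 3.1 and 4.1 use chains in which the dependence between length and reward changes from one scale to the next. They say nothing about smaller models, such as jointly regularly varying blocks or a specified random walk. It would be useful to find the weakest condition on this dependence under which a regenerative bootstrap with a shorter horizon is valid. We have not treated the boundary indices $\alpha=1$ and $\alpha=2$.

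## 6. Proofs

### 6.1. Proof of Lemma 2.1

Write $\mu_n=\mathbb E(\ell_1\wedge n)$. If $T<k$, then $\sum_{j\le k}(\ell_j\wedge n)\ge n$, and Markov's inequality gives the first bound. The variable $T+1$ is a bounded stopping time, and $\sum_{j\le T+1}(\ell_j\wedge n)\le2n$. Wald's identity gives the second bound.

If $\kappa_n\to0$, then
$$\mathbb E(\ell_1\wedge n)^2=\sum_{k=0}^{n-1}(2k+1)\bar G(k)\le\mu_n\Big(1+2\sum_{k=1}^{n-1}\kappa_k\Big)=o(n\mu_n).$$
By Chebyshev's inequality, $n^{-1}\sum_{j\le cm_n}(\ell_j\wedge n)\to c$ in probability for each $c>0$. Taking $c<1$ and $c>1$ proves (ii). ∎

### 6.2. Auxiliary results

We use Baire's theorem in the following form.

**(B)** Let $\mathcal B$ be a nonempty subset of a complete metric space, and let $O_1,O_2,\dots$ be open. Suppose that, for each $j$, every point of $\mathcal B$ is a limit of points of $\mathcal B\cap O_j$. Then $\overline{\mathcal B}\cap\bigcap_jO_j$ is a dense $G_\delta$ subset of $\overline{\mathcal B}$.

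An event $A$ at time $n$ depends on at most $n$ pairs. Hence
$$|\mathbb P_P(A)-\mathbb P_{P'}(A)|\le n\|P-P'\| .\tag{2}$$

**Lemma 6.1 (Contiguity).** *Let $P$ and $P_n'$ be block laws, let $B_n$ be measurable sets, and let $C\ge1$. Suppose that, for large $n$,*
$$P_n'\le P\ \text{ outside }B_n,\qquad P_n'\le CP\ \text{ on }B_n,\qquad m_n'P_n'(B_n)\le C,$$
*where $m_n'$ is $m_n$ computed under $P_n'$. If $A_n$ are events at time $n$ with $\mathbb P_P(A_n)\to0$, then $\mathbb P_{P_n'}(A_n)\to0$.*

*Proof.* Let $N$ count the indices $j\le T+1$ with $(\ell_j,\xi_j)\in B_n$. The likelihood ratio of the pairs up to the stopping time $T+1$ is at most $C^N$. Under $P_n'$, Wald's identity and Lemma 2.1 give $\mathbb EN\le2C$. Thus $\mathbb P_{P_n'}(A_n)\le C^M\mathbb P_P(A_n)+2C/M$ for every $M>0$. ∎

From here through Section 6.8, $F$ is as in Section 3. The function $b$ is regularly varying of index $1/\alpha$, and
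$$m_n\bar F(\eta b_n)\to\eta^{-\alpha}\qquad(\eta>0);\tag{3}$$
see [9]. Put $S_k=\sum_{j\le k}(\xi_j-\theta)$. The stable functional limit theorem [23, Section 7.2] states that, for every $P\in\mathcal P$,
$$\big(S_{\lfloor kt\rfloor}/b(k)\big)_{t\ge0}\Rightarrow Z\qquad(k\to\infty)\tag{4}$$
in the Skorokhod topology. Here $Z$ is the centered stable process with Lévy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. Its law does not depend on $P$, and $Z(1)$ has a continuous distribution.

Lemma 2.1 and (4) give, for every $P\in\mathcal P$,
$$\limsup_n\mathbb P_P(|S_T|>Kb_n)\le\omega(K):=\inf_{A>0}\Big\{\frac2A+\mathbb P\Big(\sup_{t\le A}|Z(t)|\ge K\Big)\Big\}.\tag{5}$$
Note that $\omega(K)\to0$ as $K\to\infty$.

### 6.3. Two perturbations of the block law

Choose $l_0$ with $g=G(\{l_0\})>0$ and $x_0$ with $F([0,x_0])\ge1/2$. Let $\nu_0$ be $F$ conditioned on $[0,x_0]$, so that $\nu_0\le2F$. Put $P_0=G\otimes F$.

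Call $Q\in\mathcal P$ *tame* if it agrees with $P_0$ outside a bounded set and $Q\ge c\,\delta_{l_0}\otimes\nu_0$ for some $c>0$. In particular, $P_0$ is tame.

**Lemma 6.2.** *The tame laws are dense in $\mathcal P$.*

*Proof.* Let $(\ell,\xi)$ have law $P\in\mathcal P$, and let $\xi'$ be independent with law $F$. Replace $\xi$ by $\xi'$ if $\xi'>M$, and by $\xi\mathbf 1\{\xi\le M\}$ otherwise. The resulting law $P_M$ agrees with $P_0$ on $\{\xi>M\}$, and $\|P_M-P\|\to0$ as $M\to\infty$. For $0\le x<M$,
$$|P_M(\xi>x)-P(\xi>x)|\le|\bar F(M)-P(\xi>M)|+\bar F(M)P(\xi>x).$$
Dividing by $\bar F(x)\ge\bar F(M)$ shows that $d(P_M,P)\to0$.

Next use $\xi'$ also whenever $\ell>L$. This changes $P_M$ only on $\{\xi\le M\}$, and by at most $2\bar G(L)$ in total variation. For fixed $M$, the change in $d$ therefore vanishes as $L\to\infty$. The new law equals $P_0$ outside $[1,L]\times[0,M]$. Mixing it with a small multiple of $P_0$ makes it tame. ∎

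Fix $\eta\in(0,1]$, and let $\nu_n$ be $F$ conditioned on $J_n=(\eta b_n,2\eta b_n]$. By (3),
$$m_nF(J_n)\to(1-2^{-\alpha})\eta^{-\alpha}>\tfrac12,$$
so $\nu_n\le2m_nF$ for large $n$.

**Adding large rewards.** Define the signed measure
$$D_n=m_n^{-1}\,\delta_{l_0}\otimes(\nu_n-\nu_0).$$
If $Q$ is tame and $s>0$, then $Q+sD_n$ is a tame probability law for large $n$. Its reward tail differs from that of $Q$ by at most $s/m_n$, and only below $2\eta b_n$. Its mean is larger by at least $s(\eta b_n-x_0)/m_n$. By (3),
$$\limsup_nd(Q,Q+sD_n)\le s(2\eta)^\alpha,\qquad\liminf_n\frac{\theta(Q+sD_n)-\theta(Q)}{r_n}\ge s\eta .\tag{6}$$
Since $\alpha>1$, we can make $s\eta$ as large as we wish while making $s(2\eta)^\alpha$ as small as we wish.

**Hiding large rewards.** For this perturbation, assume that $\kappa_n\ge\kappa>0$ on an infinite set $\mathcal N$. For $n\in\mathcal N$, choose a finite $n'$ with $G((n,n'])\ge\bar G(n)/2$. Let $W_n$ be $G$ conditioned on $(n,n']$, so that $W_n\le(2m_n/\kappa)G$. Put $\rho=\min(g/2,\kappa/4)$ and
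$$Q_{n,t}=Q+\frac t{m_n}\,(W_n-\delta_{l_0})\otimes(\nu_n-\nu_0),\qquad0\le t\le\rho .$$
The two measures subtracted from $Q$ satisfy
$$\frac t{m_n}\delta_{l_0}\otimes\nu_n\le\frac{2t}gP_0\le P_0,\qquad\frac t{m_n}W_n\otimes\nu_0\le\frac{4t}\kappa P_0\le P_0 .$$
For tame $Q$ and large $n$, they are carried by disjoint sets on which $Q=P_0$, and these sets do not meet $\{l_0\}\times[0,x_0]$. Therefore
$$Q_{n,t}\text{ is tame and has the same marginals as }Q,\qquad d(Q,Q_{n,t})\le1/m_n .\tag{7}$$

The following lemma, which links the two perturbations, is the main step.

**Lemma 6.3 (Analytic continuation).** *For all $s,\varepsilon>0$ there is $\delta>0$, depending only on $s,\varepsilon,\rho,\kappa$, with the following property. Let $Q$ be tame. For all sufficiently large $n\in\mathcal N$, every event $A$ at time $n$ and every $\gamma\in[0,1]$,*
$$\sup_{0\le t\le\rho}|\mathbb P_{Q_{n,t}}(A)-\gamma|\le\delta\quad\Longrightarrow\quad|\mathbb P_{Q+sD_n}(A)-\gamma|<\varepsilon .$$

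*Proof.* The path up to time $n$ is determined by the pairs that precede the first pair with $\ell_j>n$. Write $P^{\le n}$ for the restriction of $P$ to $\{\ell\le n\}$. Summing over the number of these pairs gives
$$\mathbb P_P(A)=\bar G(n)\sum_{k\ge0}\int\phi_k\,d(P^{\le n})^{\otimes k},\qquad P\in\mathcal P .\tag{8}$$
Here $\phi_k\in[0,1]$ is the conditional probability of $A$ given the pairs. It does not depend on $P$.

For complex $z$, define $\psi(z)$ by substituting $Q^{\le n}+zD_n$ for $P^{\le n}$ in (8). The measure $W_n$ is carried by $\{\ell>n\}$, so $Q_{n,t}^{\le n}=Q^{\le n}-tD_n$ once $n\ge l_0$. Hence
$$\psi(-t)=\mathbb P_{Q_{n,t}}(A)\quad(0\le t\le\rho),\qquad\psi(s)=\mathbb P_{Q+sD_n}(A).$$

For $z\in[-\rho,s]$, the measure $Q^{\le n}+zD_n$ is positive with mass $1-\bar G(n)$. Also $\|D_n\|\le2/m_n$. On the connected open set
$$U=\{z\in\mathbb C:\operatorname{dist}(z,[-\rho,s])<\kappa/4\}$$
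we therefore have
$$\|Q^{\le n}+zD_n\|\le1-\bar G(n)+\frac\kappa{2m_n}\le1-\frac{\bar G(n)}2 .$$
So $\psi$ is a uniformly convergent series of polynomials on $U$, and $|\psi|\le2$ there. Neither $U$ nor this bound depends on $n$, $Q$ or $A$.

It remains to find $\delta$ such that every holomorphic $u$ with $|u|\le3$ on $U$ and $|u|\le\delta$ on $[-\rho,0]$ satisfies $|u(s)|<\varepsilon$. If there were none, Montel's theorem would give a holomorphic function on $U$ that vanishes on $[-\rho,0]$ but not at $s$. This contradicts the identity theorem. Apply the conclusion to $u=\psi-\gamma$. ∎

### 6.4. Proof of Proposition 3.1

By (5) and Lemma 2.1, for every $P\in\mathcal P$,
$$\limsup_n\mathbb P_P(|\bar\xi_n-\theta|>K^2r_n)\le\omega(K)+1/K .\tag{9}$$
This proves the first assertion.

Suppose that $\hat\theta_n-\theta=o_{\mathbb P}(r_n)$ throughout $\mathcal P$. Let $O_j$ be the set of laws $P$ for which some $n\ge j$ and some $\vartheta\in\mathbb R$ satisfy
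$$\theta(P)-\vartheta>2r_n,\qquad\mathbb P_P(|\hat\theta_n-\vartheta|\le r_n)>\tfrac12 .$$
It is open by (2) and the continuity of $\theta$.

Let $Q$ be tame and let $s\eta>2$. Lemma 6.1 applies to $Q$ and $Q+sD_n$ with $B_n=\{l_0\}\times J_n$. Indeed, $Q+sD_n\le Q$ outside $B_n$, while on $B_n$ we have $Q+sD_n\le(1+2s/g)Q$ and the mass is $O(1/m_n)$. Thus
$$\mathbb P_{Q+sD_n}(|\hat\theta_n-\theta(Q)|\le r_n)\to1 .$$
By (6), $Q+sD_n\in O_j$ for large $n$, and $s,\eta$ can be chosen to bring this law arbitrarily close to $Q$. By (B), some $P$ lies in every $O_j$. At this $P$, the error exceeds $r_n$ with probability above $1/2$ for infinitely many $n$, a contradiction. ∎

### 6.5. Proof of Theorem 3.1

Choose $z_1<z_2$ with $\mathbb P(z_1\le Z(1)\le z_2)=\gamma$. Suppose first that $\kappa_n\to0$. Since $Z$ is almost surely continuous at $1$, Lemma 2.1(ii) and (4) give $(\bar\xi_n-\theta)/r_n\Rightarrow Z(1)$. The interval $[\bar\xi_n-z_2r_n,\ \bar\xi_n-z_1r_n]$ then has exact level $\gamma$ and rate $r_n$.

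Now suppose that $\limsup\kappa_n>0$ and that $I_n$ has exact level $\gamma$. Let $O_j$ be the set of laws $P\in\mathcal P$ for which some $n\ge j$ and some $\vartheta\in\mathbb R$ satisfy
$$\theta(P)-\vartheta>jr_n,\qquad|\mathbb P_P(\vartheta\in I_n)-\gamma|<1/j .$$
These sets are open. Every law in their intersection satisfies (1), which excludes the rate $r_n$. By Lemma 6.2 and (B), it suffices to approximate each tame law by tame laws in $O_j$.

Fix a tame $P$, an integer $j$ and $\varepsilon>0$. Put $\vartheta=\theta(P)$. Choose $s$ and $\eta$ with
$$s\eta>j,\qquad s(2\eta)^\alpha<\varepsilon .$$
Let $\delta$ be given by Lemma 6.3 for $s$ and $1/j$. Let $\mathcal B$ be the set of tame laws $Q$ that have the same marginals as $P$ and satisfy $d(Q,P)<\varepsilon$.

We claim that some $Q\in\mathcal B$ satisfies
$$\sup_{0\le t\le\rho}|\mathbb P_{Q_{n,t}}(\vartheta\in I_n)-\gamma|\le\delta\quad\text{for infinitely many }n\in\mathcal N .\tag{10}$$
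Suppose not, and consider the open sets
$$O_i'=\{Q:\ |\mathbb P_Q(\vartheta\in I_n)-\gamma|>\delta\text{ for some }n\ge i\}.$$
For each $Q\in\mathcal B$ and all large $n\in\mathcal N$, some $Q_{n,t}$ belongs to $O_i'$. By (7), these laws converge to $Q$ and eventually lie in $\mathcal B$. By (B), some law in $\overline{\mathcal B}$ belongs to every $O_i'$. Its mean reward is $\vartheta$, so $I_n$ does not have exact level $\gamma$ at this law. This contradiction proves (10).

Take $Q$ as in (10), and take one of the corresponding $n$ sufficiently large. Lemma 6.3 gives
$$|\mathbb P_{Q+sD_n}(\vartheta\in I_n)-\gamma|<1/j .$$
By (6), $\theta(Q+sD_n)-\vartheta>jr_n$ and $d(P,Q+sD_n)<2\varepsilon$. So $Q+sD_n$ is the required tame law in $O_j$. ∎

### 6.6. Proof of Proposition 3.2

(i) The bound in (9) does not depend on $P$. Use the interval $\bar\xi_n\pm K^2r_n$ with $K$ large.

(ii) Put $k_n=\lceil m_n/\min(w_n,\sqrt{m_n})\rceil$. Then $k_n\to\infty$, and $\mathbb P(T<k_n)\to0$ by Lemma 2.1. When $T\ge k_n$, take
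$$I_n=\Big\{\vartheta:\ z_1\le\frac1{b(k_n)}\sum_{j\le k_n}(\xi_j-\vartheta)\le z_2\Big\},$$
and take the empty set otherwise. By (4), this interval has exact level $\gamma$ and rate $b(k_n)/k_n$. Since $b$ is nondecreasing, this rate is at most $w_nr_n$ for large $n$.

(iii) Put $k=\lceil m_n\rceil$ and $N=\min(T+1,k)$. Then $N$ is a stopping time, and $\xi_1,\dots,\xi_N$ are available. Simulate independent variables $\xi_j'$ with law $F$, whose mean we denote by $\theta_F$. Define
$$V_n(\vartheta)=\frac1{b_n}\Big(\sum_{j\le N}(\xi_j-\vartheta)+\sum_{N<j\le k}(\xi_j'-\theta_F)\Big).$$
Let $\varphi_n$ and $\tilde\varphi_n$ be the characteristic functions of $(\xi_1-\theta)/b_n$ and $(\xi_1'-\theta_F)/b_n$. Their $k$-th powers both converge to the characteristic function of $Z(1)$. Hence $k(\varphi_n-1)$ and $k(\tilde\varphi_n-1)$ both converge pointwise to its exponent [16, Section XVII.1]. Conditioning on the first $N$ pairs gives
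$$\big|\mathbb Ee^{itV_n(\theta)}-\mathbb Ee^{itS_k/b_n}\big|\le k|\varphi_n(t)-\tilde\varphi_n(t)|\to0 .$$
Thus $V_n(\theta)\Rightarrow Z(1)$, and $\{\vartheta:z_1\le V_n(\vartheta)\le z_2\}$ has exact level $\gamma$. It has rate $r_n$ because
$$|\vartheta-\theta|=|V_n(\vartheta)-V_n(\theta)|\,b_n/N$$
and $m_n/N=O_{\mathbb P}(1)$. ∎

### 6.7. Proof of Corollary 4.1

Suppose that $\hat H_n$ is consistent throughout $\mathcal P$. For a distribution function $H$, put $H(x,u)=(1-u)H(x-)+uH(x)$. Let $R_n(\vartheta)=(\hat\theta_n-\vartheta)/s_n$, and let $U$ be an independent uniform variable on $[0,1]$. Then $H_{n,P}(R_n(\theta),U)$ is uniform. Hence the interval
$$I_n=\{\vartheta:\ \tfrac14\le\hat H_n(R_n(\vartheta),U)\le\tfrac34\}$$
has exact level $1/2$.

Given $P$, tightness provides $C$ with $H_{n,P}(-C)\le1/8$ and $H_{n,P}(C)\ge7/8$ for large $n$. On the event $\|\hat H_n-H_{n,P}\|_\infty<1/8$, every $\vartheta\in I_n$ satisfies $|R_n(\vartheta)|\le C$. Consequently
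$$|\vartheta-\theta|\le|\hat\theta_n-\theta|+Cs_n .$$
So $I_n$ has rate $r_n$, contradicting Theorem 3.1. ∎

### 6.8. Proof of Theorem 4.1

Take $\eta=1$, and let $\mathcal B$ be the set of tame laws in the closed set $\Pi(G,F)$. In this proof $\theta$ denotes the mean of $F$, and $A_n=\{\bar\xi_n\le\theta\}$. Put $p=\mathbb P(Z(1)\le0)>0$.

*Step 1: $h_n(Q)\to p$ for each $Q\in\mathcal B$.* The laws $Q$ and $P_0$ have the same length marginal and agree on $\{\xi>M\}$ for some $M$. There are therefore i.i.d. triples $(\ell_j,\xi_j,\xi_j^0)$ such that $(\ell_j,\xi_j)$ has law $Q$, $(\ell_j,\xi_j^0)$ has law $P_0$, and $|\xi_j-\xi_j^0|\le M$.

These differences are centered. Wald's second identity and Lemma 2.1 give
$$\sum_{j\le T}(\xi_j-\xi_j^0)=O_{\mathbb P}(\sqrt{m_n})=o_{\mathbb P}(b_n),$$
because $\alpha<2$. The variables $\xi_j^0$ are independent of $T$. Also $T\to\infty$, and $b_n/b(T)=O_{\mathbb P}(1)$ by Lemma 2.1. Hence $S_T/b(T)\Rightarrow Z(1)$, which proves the assertion.

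*Step 2: there is $s>0$ such that $\limsup_n\mathbb P_{Q+sD_n}(A_n)\le p/3$ for every $Q\in\mathcal B$.* For large $n$, the law $Q$ is a mixture in which $\delta_{l_0}\otimes\nu_0$ has weight $s/m_n$. Mark the pairs drawn from this component, and replace their rewards by independent draws from $\nu_n$. The new pairs have law $Q+sD_n$, and $T$ is unchanged. Each mark among the first $T$ pairs raises the sum of the rewards by at least $b_n-x_0$.

Choose $K$ with $\omega(K)\le p/9$, and put $k=\lfloor pm_n/9\rfloor$. Then $\mathbb P(T<k)\le p/9$. The number of marks among the first $k$ pairs converges in law to a Poisson variable with mean $sp/9$. Choose $s$ so that this variable exceeds $K+1$ with probability at least $1-p/9$. Together with (5), this proves the assertion. Neither $K$ nor $s$ depends on $Q$.

*Step 3: a two-point bound.* Let $\delta$ be given by Lemma 6.3 for this $s$ and $\varepsilon=p/3$. Fix $Q\in\mathcal B$, and apply the lemma to $A_n$ with $\gamma=h_n(Q)$. By Steps 1 and 2, for all large $n\in\mathcal N$ there is $t\in[0,\rho]$ with
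$$|h_n(Q_{n,t})-h_n(Q)|>\delta .$$
Both $Q^{\le n}$ and $Q_{n,t}^{\le n}$ dominate the positive measure $Q^{\le n}-tm_n^{-1}\delta_{l_0}\otimes\nu_n$. Its mass is at least $1-\frac54\bar G(n)$, since $t\le\kappa/4$. By (8), every event $A$ at time $n$ satisfies
$$\mathbb P_Q(A)+\mathbb P_{Q_{n,t}}(A^c)\ge\bar G(n)\sum_{k\ge0}\big(1-\tfrac54\bar G(n)\big)^k=\tfrac45 .$$
Take $A=\{|\hat h_n-h_n(Q)|>\delta/2\}$. For $n\ge j$, it follows that $Q$ or $Q_{n,t}$ belongs to
$$O_j=\big\{P\in\Pi(G,F):\ \mathbb P_P(|\hat h_n-h_n(P)|>\delta/2)>\tfrac13\text{ for some }n\ge j\big\}.$$
By (2), $h_n$ is continuous on $\Pi(G,F)$. By (2) and Fatou's lemma, the displayed probability is lower semicontinuous in $P$. So $O_j$ is open in $\Pi(G,F)$. Now (7) and (B) prove the theorem with $c=\delta/2$. ∎

### 6.9. Proof of Theorem 4.2

Put $\beta'=\min(2\beta,(1+\beta)/2)$. The sequences $(\beta_k)$ in $[\beta,\beta']$ that converge to $\beta$ form a complete metric space under the supremum distance. Identify such a sequence with the law $G$ given by
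$$\bar G(n)=\prod_{k\le n}(1-\beta_k/k).$$
This tail is regularly varying of index $-\beta$. Moreover,
$$\mathbb E[\ell;\ell\le n]=\sum_{k\le n}\beta_k\bar G(k-1)\le\beta'\,\mathbb E(\ell\wedge n),$$
so $1-\beta'\le\kappa_n\le1$ throughout the space. The sequences that are eventually equal to $\beta$ are dense. For them, $n^\beta\bar G(n)$ has a finite positive limit.

The law of $X_0,\dots,X_n$ is continuous in total variation as a function of the sequence. Hence so is $K_{n,G}$ in the supremum norm, and the sets
$$O_j=\big\{G:\ \mathbb P_{G\otimes F}(\|\hat K_n-K_{n,G}\|_\infty>\tfrac12-\tfrac1j)>1-\tfrac1j\text{ for some }n\ge j\big\}$$
are open. By Baire's theorem, it suffices to show that they are dense.

Fix an eventually constant sequence, with law $G$. Fix also $\varepsilon\in(0,\beta'-\beta]$ and $\lambda>1$. For $\eta\in(0,1)$ and large $n$, obtain $G_n'$ by adding $\varepsilon$ to $\beta_k$ for $\eta n<k\le n$. Its distance from $G$ is $\varepsilon$, and
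$$\bar G_n'(n)/\bar G(n)\to\eta^\varepsilon .$$
Write $m_n'$ for $m_n$ computed under $G_n'$. By the bounds on $\kappa_n$, we can fix $\eta$ so small that $m_n'\ge\lambda^5m_n$ for large $n$.

Under both laws the rewards are independent of $T$, and $T\to\infty$ in probability. The distribution function of $\bar\xi_n-\theta$ therefore equals $\mathbb E\Phi(x\sqrt T/\sigma)+o(1)$, uniformly in $x$. At $x_n=\sigma/(\lambda\sqrt{m_n})$, Lemma 2.1 gives
$$K_{n,G}(x_n)\le\tfrac12+\tfrac1\lambda+o(1),\qquad K_{n,G_n'}(x_n)\ge\Phi(\lambda)\big(1-\tfrac1\lambda\big)-o(1).$$
If $\lambda$ was chosen large enough, then
$$\liminf_n\|K_{n,G}-K_{n,G_n'}\|_\infty>\tfrac12-\tfrac1j .\tag{11}$$

Finally, let $B_n=\{\eta n<\ell\le n\}$. We have $G_n'\le G$ outside $B_n$ and $G_n'\le2G$ on $B_n$. Also
$$m_n'G_n'(B_n)\le\bar G(\lfloor\eta n\rfloor)/\bar G_n'(n)=O(1).$$
By hypothesis, $\|\hat K_n-K_{n,G}\|_\infty\to0$ in probability under $G\otimes F$. By Lemma 6.1, the same holds under $G_n'\otimes F$. Together with (11), this shows that $G_n'\in O_j$ for large $n$. Since $\varepsilon$ was arbitrary, $O_j$ is dense. ∎
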